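# PHOTON-LIMITED STORAGE CAPACITY OF OPTICAL NEURAL NETWORKS WITH LINEAR INTERCONNECTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We estimate how much information a passive linear optical medium with $M$ modes can store, if a requested symbol must be recalled, with average error at most $1/4$, from one pulse of mean photon number at most $E\ge1$. The learning rule, the quantum state of the pulse and the measurement are arbitrary. Suppose that at least a fraction $\gamma$ of the light is lost and that $E_*=E\min(E,1/\gamma)\le M$. We prove that the capacity is at most $CME_*\ln(eM/E_*)$, and that it is at least $cME_*$ when $E\ge200$ and $\gamma\le1/2$. We then consider a large network of $N$ neurons, each using $q$ frequencies and emitting $n$ photons, with $n$ between a constant and $q$. At fixed nonzero loss, distortion and small error, the optimal number of patterns recalled in one pulse is of order $Nqn\ln(eq/n)/\ln q$. The Hebb rule with laser pulses attains this order.

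## 1. INTRODUCTION

Litinskii, Kryzhanovsky and Fonarev [1] described an optical associative memory whose $N$ neurons exchange pulses at $q$ frequencies. The interconnections are recorded in a nonlinear medium and act linearly on the signals during recall. They estimated that the capacity grows as $q^2$, and concluded that frequency multiplexing can reduce the number of interconnections by the same factor.

Two descriptions of the network are given in [1]. In the operator description a neuron is an atom-like emitter. In the vector description it emits a classical amplitude, and the receiving neuron compares amplitudes exactly. The two descriptions are treated there as equivalent. However, an atom emits one photon, and weak amplitudes cannot be compared exactly. We therefore ask how much such a network can store when the light is quantized. A fundamental limit has to cover every learning rule, every receiver, and squeezed or entangled light.

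We answer this question for a passive linear medium with $M$ modes, read by one pulse of $E\ge1$ photons, with loss at least $\gamma$. Put
$$E_*=E\min(E,1/\gamma),\qquad g(x)=(1+x)\ln(1+x)-x\ln x .$$
At most $CM^2g(E_*/M)$ nats can be stored for recall with average symbol error at most $1/4$. For $E\ge200$, $\gamma\le1/2$ and $E_*\le M$ this is tight up to a logarithm (Theorem 2). For the network of [1] at fixed nonzero loss, with $n$ photons per neuron, $n_0\le n\le q$ and $N$ large, the bounds match up to a constant (Theorem 3). For laser pulses we also allow parametric gain, and obtain an explicit bound whose constant cannot be improved (Theorem 4).

The $q^2$ law goes back to the Potts network [2], and a logarithmic correction was obtained in [3]. These works ignore photon noise. The shot-noise limit of a particular optical architecture was studied in [4]. The closest general bounds we know count trainable parameters [5], or are of order $M^2$ for Gaussian and related circuits [6]. The bound of [7] concerns the information in one output state, whereas a memory can be probed by many different inputs. The quantity $E_*$ is familiar from the estimation of a single phase under loss [8,9].

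Our main step (Theorem 1) replaces the whole medium by a program state, in the spirit of [10,11], containing $O(ME_*)$ photons. This state reproduces, to any fixed accuracy, the response to any *known* quantum input. Nayak's entropy argument [12] then bounds the capacity.

## 2. OPERATOR FORMALISM

Consider $M$ modes with annihilation operators $c_1,\dots,c_M$. We write $|u\rangle$ for the coherent state of amplitude $u\in\mathbb C^M$, and $\mathcal D_u$ for the channel of displacement by $u$. Distance means half the trace norm of the difference. The light may always be entangled with an ancilla that does not enter the medium.

A passive medium is an $M\times M$ matrix $T$ with $\|T\|\le1$. Its channel $\Lambda_T$ applies the isometry
$$V=\begin{pmatrix}T\\ (I-T^\dagger T)^{1/2}\end{pmatrix}:\mathbb C^M\to\mathbb C^{2M}$$
to every photon and discards the last $M$ modes. The medium has *loss $\gamma$* if $\|T\|^2\le1-\gamma$. We have
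$$\Lambda_T\Lambda_{T'}=\Lambda_{TT'},\qquad \Lambda_T\mathcal D_u=\mathcal D_{Tu}\Lambda_T. \tag{1}$$
If $\rho$ has mean photon number $L$, then
$$\operatorname{dist}(\Lambda_{\sqrt t I}\,\rho,\rho)\le\sqrt{2(1-t)L}. \tag{2}$$
Indeed, the two states have purifications with overlap $\langle t^{\hat N/2}\rangle\ge1-(1-t)L$, where $\hat N$ is the photon number.

The *record of $T$ of strength $K$* is the coherent state of $2M^2$ modes with amplitude
$$\sqrt K\sum_a Ve_a\otimes e_a\in\mathbb C^{2M}\otimes\mathbb C^M .$$
Its mean photon number is $KM$. If $|u|^2\le K$, the passive map $I\otimes u^{\mathsf T}/\sqrt K$ turns it into $|Vu\rangle$. Thus the record yields $|Tu\rangle$ exactly, by an operation that does not depend on $T$.

For other inputs we need reduced density matrices. Let $\rho_k$ be the $k$-photon block of the state of the light, and let $\rho_k^{(j)}$ be its partial trace onto $j$ photons. Put
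$$\Gamma_j=\sum_{k\ge j}\binom kj\rho_k^{(j)} .$$
In the occupation basis the entries of $\Gamma_j$ are $\langle c^{\dagger\mathbf a}c^{\mathbf b}\rangle/\sqrt{\mathbf a!\,\mathbf b!}$, where $\mathbf a,\mathbf b$ are multi-indices of degree $j$.

The next lemma hides the input photons among those of the record. The method is that of convex splitting [13] and is related to port-based teleportation [14].

**Lemma 1.** *For every state $\rho$ of the light and an ancilla, there is an operation, independent of $T$, that turns the record of strength $K$ into a state within distance $\sqrt\chi$ of $\Lambda_T\rho$, where*
$$\chi=\sum_{j\ge1}j!\,K^{-j}\operatorname{tr}\Gamma_j^2. \tag{3}$$

*Proof.* Let $\mathcal H=\bigoplus_l(\mathbb C^M)^{\otimes l}$ and $\hat V=\bigoplus_lV^{\otimes l}$. Expanding in the photon number shows that the record is $(\hat V\otimes I)\Phi$, where $\Phi\in\mathcal H\otimes\mathcal H$ is a fixed purification of
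$$\sigma=e^{-KM}\bigoplus_l\frac{K^l}{l!}I_l .$$

Take a purification $\psi$ of $\rho$. In $\psi\otimes\Phi$, concatenate the $k$ photons of $\psi$ with those of the first factor of $\Phi$. Apply all permutations of the resulting list in uniform superposition. Write the permutation, $k$ and the length of the list in an extra register. This shuffle is an isometry, and it intertwines $\hat V\otimes\hat V$ with $\hat V$. Call the resulting vector $\Psi$. Its marginal on $\mathcal H$ is $\sigma R$, where $R$ commutes with $\sigma$ and has $l$-photon block
$$R_l=\sum_k k!\,K^{-k}\sum_{S\subset\{1,\dots,l\},\ |S|=k}(\rho_k)_S\otimes I .$$

We compute $\operatorname{tr}\sigma R^2$. Consider sets of sizes $k,k'$ with $j$ common elements, and put $r=k+k'-j$. There are
$$\frac{l!}{j!\,(k-j)!\,(k'-j)!\,(l-r)!}$$
such pairs. Each contributes the trace $M^{l-r}\operatorname{tr}\rho_k^{(j)}\rho_{k'}^{(j)}\ge0$. Since $\sum_{l\ge r}e^{-KM}K^lM^{l-r}/(l-r)!=K^r$, we obtain
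$$\operatorname{tr}\sigma R^2=\sum_{j\ge0}j!\,K^{-j}\operatorname{tr}\Gamma_j^2=1+\chi .$$
As $\operatorname{tr}\sigma R=1$, Hölder's inequality gives $\operatorname{tr}\sigma\sqrt R\ge(1+\chi)^{-1/2}$.

By Uhlmann's theorem, an isometry acting only on the second factor takes $\Phi$ to within distance $\sqrt\chi$ of $\Psi$. The same isometry takes the record to within distance $\sqrt\chi$ of $(\hat V\otimes I)\Psi$. Undoing the shuffle on the latter vector produces $(\hat V\otimes I)\psi$ together with a record. Extend this inverse to a channel, and discard the unwanted systems. ∎

For a coherent input, (3) equals $e^{E^2/K}-1$, so Lemma 1 alone requires $K$ of order $E^2$. To do better we use the lost light to estimate the amplitude, and subtract the estimate. This conditioning is a quantum counterpart of stochastic localization [15].

**Lemma 2.** *Let the light contain at most $E$ photons. Pass it through a beam splitter of transmissivity $\tau\in(0,1)$ and heterodyne the reflected part, with outcome $y$. Let $m(y)$ be the conditional mean amplitude of the transmitted part, and displace that part by $-m(y)$. Then $|m(y)|^2\le E$, and the resulting state $\bar\rho$, averaged over $y$, satisfies*
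$$\operatorname{tr}\Gamma_j^2\le\left(\frac{3500\,E}{(1-\tau)\,j}\right)^j\qquad(j\ge1). \tag{4}$$

*Proof.* The conditional state has at most $E$ photons, so $|m(y)|^2\le E$. Put $\kappa=4/(1-\tau)$.

*Step 1: tails of the quadratures.* Write $(v,u)=2\operatorname{Re}\sum\bar v_au_a$ and $x_c(v)=\sum(\bar v_ac_a+v_ac_a^\dagger)$. With vacuum modes $d,d'$, the transmitted field and the heterodyne outcome are
$$c'=\sqrt\tau\,c+\sqrt{1-\tau}\,d,\qquad y=\sqrt{1-\tau}\,c-\sqrt\tau\,d+d'^\dagger .$$
The observables $x_{c'}(v)$ and $y$ have a joint distribution. For every input,
$$\zeta=x_{c'}(v)-\sqrt{\frac{\tau}{1-\tau}}\,(v,y)=\frac{x_d(v)-\sqrt\tau\,x_{d'}(\bar v)}{\sqrt{1-\tau}}$$
is a centered Gaussian of variance at most $\kappa|v|^2/2$. The displaced quadrature is $\zeta-\mathbb E[\zeta\mid y]$. The Cauchy–Schwarz and Jensen inequalities give
$$\operatorname{tr}\bar\rho\,e^{x_c(v)}\le\mathbb Ee^{2\zeta}\le e^{\kappa|v|^2}. \tag{5}$$

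*Step 2: a classical density.* For the analysis, split $\bar\rho$ on a balanced beam splitter and heterodyne the first output. Let $\xi$ be the outcome, and let $f$ be its density with respect to the standard complex Gaussian measure $\omega$. Let $w(\xi)$ be the conditional mean amplitude of the second output.

If $\varrho$ is the state of the two outputs $c^{(1)},c^{(2)}$, then $(c^{(1)}-c^{(2)})\varrho=0$ and
$$f(x)=\operatorname{tr}\,\langle0|e^{\bar x\cdot c^{(1)}}\varrho\,e^{x\cdot c^{(1)\dagger}}|0\rangle ,$$
where $|0\rangle$ is the vacuum of the first output. Hence
$$\partial f/\partial\bar x=fw,\qquad |w|\le2\sqrt E. \tag{6}$$
To see the inequality, condition also on $y$. The second output is then a state with at most $E$ photons displaced by $-m(y)/\sqrt2$. By (6), $\ln f$ is Lipschitz, so the integrals below converge.

Let $G,G'$ be independent with law $\omega$, and independent of $\xi$. For $0\le z\le1$ put
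$$\xi_z=\sqrt z\,\xi+\sqrt{1-z}\,G,\qquad \eta=w(\xi)+G'.$$
By (5) and Jensen's inequality,
$$\mathbb Ee^{(v,\eta)}\le e^{(\kappa/2+1/4+1)|v|^2}\le e^{\kappa|v|^2}. \tag{7}$$

The density of $\xi_z$ is $F=O_zf$, where $O_zf(x)=\mathbb Ef(\sqrt z\,x+\sqrt{1-z}\,G)$. Heterodyne averages of complex Hermite polynomials are normally ordered moments. Parseval's identity in $L^2(\omega)$ therefore gives
$$L(z):=\|F\|_2^2=\sum_{\mathbf a,\mathbf b}\Big(\frac z2\Big)^{|\mathbf a|+|\mathbf b|}\frac{|\langle c^{\dagger\mathbf a}c^{\mathbf b}\rangle_{\bar\rho}|^2}{\mathbf a!\,\mathbf b!}\ \ge\ \Big(\frac z2\Big)^{2j}\operatorname{tr}\Gamma_j^2. \tag{8}$$
In particular $L(z)\ge L(0)=1$. Since $F$ is real, the same expansion gives $zL'(z)=2\|\partial F/\partial\bar x\|_2^2$. By (6), $\partial F/\partial\bar x=\sqrt z\,Fw_z$, where $w_z(x)=\mathbb E[\eta\mid\xi_z=x]$. Thus
$$L'(z)=2\int F^2|w_z|^2\,d\omega. \tag{9}$$
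Equations (6) and (9) give the preliminary bound $L(1)\le e^{8E}$.

*Step 3: improving the bound.* Let $f_\eta$ be the conditional density of $\xi$ given $\eta$. By Bayes' formula, the law of $\eta$ given $\xi_z=x$ has density $O_zf_\eta(x)/F(x)$ with respect to its unconditional law. Let $\Delta(x)$ be the relative entropy of these two laws.

As in [16], the variational formula for relative entropy and (7) give
$$\Delta(x)\ge\sup_v\big[(v,w_z(x))-\kappa|v|^2\big]=|w_z(x)|^2/\kappa .$$
Jensen's inequality gives $e^{\Delta(x)}\le\mathbb E_\eta\big(O_zf_\eta(x)/F(x)\big)^2$. Consequently
$$\int F^2e^{|w_z|^2/\kappa}\,d\omega\le\mathbb E_\eta\|O_zf_\eta\|_2^2. \tag{10}$$

Nelson's hypercontractive inequality [17] states that $\|O_zh\|_2\le\|h\|_{1+z}$. For a probability density $h$, interpolation gives $\|h\|_{1+z}\le\|h\|_2^{2z/(1+z)}$. By Jensen's inequality the right side of (10) is at most $B^{2z}$, where $B=\mathbb E_\eta\|f_\eta\|_2^2\ge1$.

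Let $\pi(\eta\mid x)$ be the density of $w(x)+G'$, and put $\pi(\eta)=\mathbb E\,\pi(\eta\mid\xi)$. Convexity of the reciprocal gives
$$\int\frac{\pi(\eta\mid x)^2}{\pi(\eta)}\,d\eta\le\mathbb Ee^{2|w(x)-w(\xi)|^2}\le e^{32E}.$$
Since $f_\eta(x)=f(x)\pi(\eta\mid x)/\pi(\eta)$, we get $B\le e^{32E}L(1)\le e^{40E}$.

Apply Jensen's inequality to (10) with the probability measure $F^2d\omega/L$. Using (9) and $L\ge1$, we find $L'/(2\kappa L)\le80Ez$. Therefore
$$\ln L(z)\le80\kappa Ez^2. \tag{11}$$

*Step 4: the coefficients.* If $j\le80\kappa E$, take $z^2=j/(80\kappa E)$ in (8) and (11). This gives $\operatorname{tr}\Gamma_j^2\le(320e\kappa E/j)^j$, which implies (4).

Suppose $j>80\kappa E$. For a vector $\psi$ with at most $E$ photons and $|m|^2\le E$, the binomial expansion gives $\|(c-m)^{\otimes j}\psi\|\le(2\sqrt E)^j$. Hence
$$\operatorname{tr}\Gamma_j\le(4E)^j/j!\le(4eE/j)^j\le1,$$
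and (4) follows from $\operatorname{tr}\Gamma_j^2\le(\operatorname{tr}\Gamma_j)^2$. ∎

**Theorem 1.** *Let $E\ge1$, $0\le\gamma<1$, $0<\delta<1$ and $K\ge28000\,\delta^{-6}E_*$. Let $\rho$ be any state of the light and an ancilla with mean photon number at most $E$. There is an operation that, for every medium $T$ of loss $\gamma$, turns two records of $T_0=T/\sqrt{1-\gamma}$ of strength $K$ into a state within distance $3\delta$ of $\Lambda_T\rho$. The operation does not depend on $T$.*

*Proof.* Project $\rho$ onto at most $E'=E/\delta^2$ photons and normalize. By Markov's inequality this costs distance at most $\delta$. It does not increase the mean photon number.

Put $\gamma'=\max(\gamma,\delta^2/(2E))$ and $\tau=\sqrt{1-\gamma'}$. By (2), replacing $T$ with $\tau T_0$ costs at most another $\delta$. Also
$$\frac{E'}{1-\tau}\le\frac{2E'}{\gamma'}\le4\delta^{-4}E_*\le\frac{\delta^2K}{7000}. \tag{12}$$

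Consider the state produced by the procedure of Lemma 2, with $y$ kept in the ancilla. This state does not depend on $T$. By (3), (4) and (12), it has $\chi\le\sum_{j\ge1}(\delta^2/2)^j\le\delta^2$. Lemma 1 and the first record thus produce its image under $\Lambda_{T_0}$ to within distance $\delta$.

Now read $y$. By (12), the second record yields the coherent state of amplitude $\sqrt{\tau/(1-\tau)}\,T_0m(y)$. Mix it with the light on a beam splitter of transmissivity $\tau$. The ideal sequence of operations after the heterodyne measurement is
$$\mathcal D_{\sqrt\tau T_0m}\,\Lambda_{\sqrt\tau I}\,\Lambda_{T_0}\,\mathcal D_{-m}=\Lambda_{\sqrt\tau T_0},$$
by (1). Including the first beam splitter and discarding $y$, we obtain $\Lambda_{\tau T_0}$. ∎

## 3. VECTOR FORMALISM

As in [1], a neuron has the $2q$ states $\pm e_k\in\mathbb R^q$. There is one mode for each neuron and frequency, so $M=Nq$. The components $x_{\mu i}$ of the $p$ patterns are independent and uniform.

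A *cue* $\tilde x$ is obtained from a pattern by replacing a uniformly chosen set of $\lceil bN\rceil$ components with fresh uniform states, where $0<b<1$. The *error* is the average probability that a replaced component is not restored.

Let $H$ be the Hebb matrix, with blocks
$$H_{ij}=\sum_\mu x_{\mu i}x_{\mu j}^{\mathsf T}\quad(i\ne j),\qquad H_{ii}=0 .$$
Suppose the neurons emit laser pulses and the medium is proportional to $H$. Neuron $i$ then receives a coherent state of amplitude $Ah_i$, where $h_i=N^{-1}\sum_jH_{ij}\tilde x_j$ and $A>0$ is a scale factor.

The neuron uses the following form of the winner-take-all rule. It diverts a fraction $\theta\in(0,1/2)$ of each mode to a homodyne detector and counts the remaining photons. It chooses the frequency with the largest count, and the sign measured at that frequency.

Fix $q,\alpha,A$, take $p=\lfloor\alpha N\rfloor$, and put
$$s=A^2(1-b)^2,\qquad \nu=A^2\alpha/q^2,\qquad\text{so that}\quad \alpha=(1-b)^2q^2\nu/s. \tag{13}$$
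Here $s$ counts signal photons and $\nu$ counts crosstalk photons per mode.

**Lemma 3.** *(i) If $\nu\le1/2$, the limiting error as $N\to\infty$ is at most*
$$q(2\nu)^{\lfloor(1-2\theta)s\rfloor}+r_\theta(s), \tag{14}$$
*where $r_\theta(s)$ depends only on $\theta,s$ and tends to zero as $s\to\infty$.*

*(ii) For each $\varepsilon>0$ there is $C_1=C_1(\varepsilon)$ such that, if $\alpha\ge q$ and $N$ is large, then $\|H\|\le C_1N\sqrt{\alpha/q}$ with probability at least $1-\varepsilon/3$.*

*Proof.* (i) For a cue of the first pattern,
$$h_i=\sum_\mu x_{\mu i}m_\mu,\qquad m_\mu=N^{-1}\sum_{j\ne i}x_{\mu j}\cdot\tilde x_j .$$
We have $m_1\to1-b$ in probability. Given the cue, the terms with $\mu\ge2$ are independent and centered. Their covariance is $(N-1)I/(Nq)^2$ and their fourth moment is $O(N^{-2})$. By the central limit theorem, $Ah_i$ converges in law to $\sqrt s\,x_{1i}+\sqrt\nu\,G$, with $G$ an independent standard Gaussian in $\mathbb R^q$. The conditional error is a bounded continuous function of the amplitude, so we may pass to this limit.

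Put $l=\lfloor(1-2\theta)s\rfloor$. A Poisson variable of mean $\lambda$ is at least $l$ with probability at most $\lambda^l/l!$. A given wrong frequency therefore has at least $l$ counts with probability at most $\mathbb E(\nu G_1^2)^l/l!\le(2\nu)^l$. At the right frequency, the count divided by $s$ tends to $1-\theta$ in probability, and the measured sign is correct with probability tending to one. Both limits are uniform in $\nu\le1/2$.

(ii) Let $Z$ be the $M\times p$ matrix of patterns. Conditional on the frequencies, its entries are independent signs or zeros, and $H=ZZ^{\mathsf T}-\mathbb EZZ^{\mathsf T}$. For such a matrix, [18, Corollary 3.3] gives
$$\mathbb E\|H\|\le C\big(\sigma_C\sigma_R+\sigma_C^2+\sigma_R\sqrt{\ln M}+\ln M\big),$$
where $\sigma_C^2$ and $\sigma_R^2$ are the largest column and row sums of the variances. Here $\sigma_C^2=N$. By the Chernoff bound, $\sigma_R^2\le2p/q$ with probability tending to one. Markov's inequality completes the proof. ∎

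The same calculation gives (14) for the components that were not replaced.

## 4. STORAGE CAPACITY OF NETWORK

We first recall the entropy argument of [12]. Let $Y_1,\dots,Y_P$ be independent and uniform on $Q\ge2$ symbols. Encode them in a state $\mathcal B$ of $m$ modes with average photon number $L$. Suppose each $Y_r$ can be guessed by its own measurement, with average error $\varepsilon$.

Independence gives $\sum_rI(Y_r;\mathcal B)\le I(Y;\mathcal B)\le S(\mathcal B)$. The thermal state maximizes the entropy, so $S(\mathcal B)\le mg(L/m)$. The Holevo and Fano inequalities yield
$$P\big[\ln Q-h_2(\varepsilon)-\varepsilon\ln(Q-1)\big]\le m\,g(L/m), \tag{15}$$
where $h_2$ is the binary entropy. The bracket is always at least $(1-\varepsilon)\ln Q-\ln2$. For $\varepsilon\le1/3$ it is at least $(\ln Q)/13$. We also use
$$g(\lambda x)\le\lambda g(x)\quad(\lambda\ge1),\qquad g(x)\le2x\ln(e/x)\quad(0<x\le1). \tag{16}$$

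By a *memory* we mean any rule that assigns to $Y=(Y_1,\dots,Y_P)$ a medium $T(Y)$ with $M$ modes and loss $\gamma$. To recall $Y_r$, one sends one pulse of mean photon number at most $E$ and measures the output together with the ancilla. The pulse and the measurement depend on $r$ but not on $Y$. Let $\mathcal I(M,E,\gamma)$ be the supremum of $P\ln Q$ over memories with average error at most $1/4$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for $E\ge1$ and $0\le\gamma<1$,*
$$\mathcal I(M,E,\gamma)\le CM^2g(E_*/M). \tag{17}$$
*If $E\ge200$, $\gamma\le1/2$ and $M\ge4$, then*
$$\mathcal I(M,E,\gamma)\ge cM\min(M,E_*). \tag{18}$$

*Proof of (17).* Apply Theorem 1 with $\delta=1/36$. Each symbol can be guessed from the two records, with average error at most $1/3$. The records have $4M^2$ modes and $2KM$ photons, where $K$ is a constant multiple of $E_*$. Now use (15) and (16).

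*Proof of (18).* Let $0<w\le1/7$ and $k=\min(\lfloor1/(49w^2)\rfloor,\lfloor M/4\rfloor)$. Write the bits into a real block-diagonal matrix $B$ with $\lfloor M/(4k)\rfloor$ blocks of size $k$. A zero is written as $0$, and a one as $\pm w$. This stores at least $Mk/8$ bits.

The signs can be chosen so that $\|B\|\le7w\sqrt k\le1$. Indeed, take random signs and a $1/4$-net of the unit sphere with at most $9^k$ points. By Hoeffding's inequality, a block violates the bound with probability at most $2\cdot81^ke^{-49k/8}<1$.

It remains to read an entry $\vartheta=B_{lj}$ when $w^{-2}$ is of order $E_*$. Put $t=1-\gamma$. Unused modes are blocked.

If $\gamma>1/2000$, take $T=\sqrt t\,B$ and $w^{-2}=tE\ge E_*/4000$. Send the pulse $|\sqrt E\,e_j\rangle$ and detect photons in mode $l$. The error is $e^{-1}/2<1/4$.

If $\gamma\le1/2000$, we use the known sensitivity of cat states [19] and of parity detection [20]. Embed $B$ as a corner of an orthogonal matrix $W$ of twice its size, and put
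$$T=\sqrt{\frac t2}\begin{pmatrix}I&-W^{\mathsf T}\\ W&I\end{pmatrix}.$$
Let $e$ be mode $j$ of the first half and $e'$ mode $l$ of the second half. Let $\Pi$ project onto $e'$ and all modes of the first half except $e$. Direct multiplication gives
$$|\Pi Te|^2=\frac{t\vartheta^2}2,\qquad |\Pi Te'|^2=t\Big(1-\frac{\vartheta^2}2\Big),\qquad \langle\Pi Te,\Pi Te'\rangle=\frac{t\vartheta}2. \tag{19}$$
No other stored entry appears in (19).

Put $\beta_1^2=E/2$, $\beta_2^2=\min(E/2,1/(20\gamma))\ge100$ and $u_\pm=\beta_1e\pm i\beta_2e'$. Send the normalized state $|u_+\rangle+|u_-\rangle$. Its mean photon number is $\beta_1^2+\beta_2^2\tanh\beta_2^2\le E$.

Measure the parity of the photon number in the range of $\Pi$. Its trace against $\Lambda_T(|v\rangle\langle u|)$ is $\langle u|v\rangle\exp(-2\langle\Pi Tu,\Pi Tv\rangle)$. By (19), the mean parity is
$$\frac{e^{-2\gamma\beta_2^2-t\vartheta^2(\beta_1^2+\beta_2^2)}\cos(2t\beta_1\beta_2\vartheta)+r}{1+e^{-2\beta_2^2}},\qquad 0\le r\le e^{-t\beta_2^2}.$$
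Choose $w=\pi/(2t\beta_1\beta_2)$. Then $w\le1/7$, and $w^{-2}$ is of order $E_*$. The factor before the cosine is at least $e^{-0.15}$. The cosine is $1$ for $\vartheta=0$ and $-1$ for $\vartheta=\pm w$. Thus the error is less than $0.08$. ∎

We now return to the network. The passive medium may be any function of the patterns. The pulse may be any state determined by the cue, with mean total photon number at most $Nn$. The measurement may be joint over all neurons and may depend on the cue. Let $\bar p$ be the largest number of patterns for which one pulse gives error at most $\varepsilon$.

**Theorem 3.** *Fix $b,\gamma\in(0,1)$ and $\varepsilon\in(0,1/5]$. There are positive $c,C,n_0$, depending only on these numbers, such that for $n_0\le n\le q$ and all sufficiently large $N$,*
$$c\,Nqn\,\frac{\ln(eq/n)}{\ln2q}\ \le\ \bar p\ \le\ C\,Nqn\,\frac{\ln(eq/n)}{\ln2q}. \tag{20}$$
*The lower bound is attained by the Hebbian network of Section 3. The upper bound holds for all $N$ and all $1\le n\le q$.*

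*Suppose instead that $\gamma=0$ and that each neuron measures only its own $q$ modes and ancillas. Then, for $1\le n\le\sqrt q$, the upper bound holds with $n^2$ in place of $n$ and $C=C(b)$.*

*Proof.* Draw one cue for each pattern, and condition on all the cues and replaced sets. The true values of the replaced components are $p\lceil bN\rceil$ independent uniform symbols, while the pulses and measurements are now fixed. For some value of the conditioning, the average error is at most $\varepsilon$. By (17),
$$bNp\ln2q\le CN^2q^2g\big(n/(\gamma q)\big).$$
The upper bound follows from (16).

If $\gamma=0$, insert a uniform loss $\lambda=b/(800n)$ after the medium. The mean numbers $n_i$ of photons received satisfy $\sum n_i\le Nn$. By (2), the error of neuron $i$ grows by at most $\sqrt{2\lambda n_i}$. The average increase over the replaced neurons is at most $\sqrt{2\lambda n/b}=1/20$. We can therefore apply (17) with $E_*\le800Nn^2/b$.

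For the lower bound, let neuron $j$ emit $|\sqrt n\,\tilde x_j\rangle$, and take $T=AH/(N\sqrt n)$. If $\|T\|^2>1-\gamma$, replace $T$ by zero. By Lemma 3(ii), this happens with probability at most $\varepsilon/3$, provided that $\alpha\ge q$ and $\nu\le(1-\gamma)n/(C_1^2q)$. Choose
$$\theta=\frac14,\qquad \nu=\frac nq\min\Big(\frac{1-\gamma}{C_1^2},\frac1{2e}\Big),\qquad s=C_2\frac{\ln2q}{\ln(eq/n)} .$$
These values determine $A$ and $\alpha$ by (13).

For $n\ge2$ and $C_2\ge4$ we have $s\ge C_2$, and the first term of (14) is at most $q(2q)^{-C_2/4}$. A large $C_2=C_2(\varepsilon)$ makes (14) at most $\varepsilon/3$. By (13), $\alpha$ is a constant multiple of $qn\ln(eq/n)/\ln2q$. Finally, $\ln2q\le(1+\ln n)\ln(eq/n)$, so $\alpha\ge q$ once $n\ge n_0$. ∎

Four-wave mixing can also amplify, squeeze and conjugate the signals. With undepleted pumps these effects are described by Gaussian channels. We consider such channels without displacement. They turn a coherent input into a Gaussian state whose mean is real-linear in the input amplitude and whose covariance does not depend on it. With gain, the natural resource is the number of photons received.

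**Theorem 4.** *Let each neuron emit a coherent pulse $|A_0\tilde x_j\rangle$, with $A_0$ arbitrary. Let neuron $i$ be fed by a fixed set of $D$ other neurons through a Gaussian channel with $q$ output modes, chosen as any function of the patterns. Suppose it decides, with error $\varepsilon$, by a fixed measurement of these modes. Let $n$ bound the mean number of photons it receives when the state of the network is uniform and independent of the patterns. Then*
$$p\big[(1-\varepsilon)\ln2q-\ln2\big]\le Dq^2g(n/q). \tag{21}$$

*Conversely, fix $b,\varepsilon\in(0,1)$. Let $N\to\infty$, and then let $q\to\infty$ with $n/q\to0$ and $\ln n/\ln q\to1$. For sufficiently large $A_0$, the fully connected Hebbian network respects this photon bound and has error at most $\varepsilon$ at*
$$p=\big((1-b)^2-o(1)\big)\,Nqn\,\frac{\ln(q/n)}{\ln q}. \tag{22}$$

*Proof.* Feed $Dq$ copies of the channel with the amplitudes $A_0\sqrt D\,e_a$, $a=1,\dots,Dq$. A uniform state $x$ of the $D$ neurons and the vector $\sqrt D\,e_a$ with uniform $a$ both have second moment $I/q$. The $Dq^2$ output modes therefore contain at most $Dqn$ photons on average.

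Given $x$, mix the copies by a real orthogonal matrix with first row $x/\sqrt D$. The covariance is unchanged, so the first output is exactly the response to $A_0x$.

Draw a cue for each pattern, conditioned on neuron $i$ being replaced. Condition on these cues and on the pattern components of the other neurons, and apply (15) to the $p$ symbols $x_{\mu i}$. Averaging and using the concavity of $g$ gives (21).

For the converse, take $A_0$ so large that $AH/(NA_0)$ is always passive. For a uniform independent state, the received photon number is $A^2p(N-1)/(N^2q)\le q\nu$. Choose
$$\nu=\frac nq,\qquad s=\frac{1+\theta}{1-2\theta}\,\frac{\ln q}{\ln(q/n)} .$$
Then $s\to\infty$ and (14) tends to zero. Equation (13) gives (22) as $\theta\to0$. ∎

In the regime of (22), with $D=N-1$, the two bounds differ asymptotically by the factor $(1-\varepsilon)(1-b)^2$. Hence the constant in (21) cannot be improved.

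## 5. DISCUSSION

Let us compare these results with the noiseless estimates [1–3]. For recall with a small fraction of errors, the expected noiseless capacity is of order $Nq^2/\ln q$ [3]. We draw four conclusions.

1. In a passive network with fixed loss, one-pulse recall reaches this order only when each neuron emits of order $q$ photons. Under the assumptions of (20), optimized learning, entanglement and joint measurements improve on Hebbian learning with laser pulses by at most a constant factor.

2. If the operator neuron of [1] is taken literally as a single-photon emitter, a passive network with local receivers stores $O(Nq)$ patterns for one-pulse recall at fixed distortion, even without loss. Once the light is quantized, the operator and vector descriptions are no longer equivalent.

3. By (21), with laser pulses and a bounded number of received photons, the capacity is $O(q)$ patterns per incoming interconnection. Parametric gain does not restore the factor $q^2$.

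4. Quantum light does help when a single symbol is read from an almost lossless medium. For $200\le E\le\sqrt M$ and $\gamma\le1/E$, the capacity is $ME^2$ up to a logarithm. Coherent pulses give at most $O(ME\ln(eM/E))$, since one record of strength $E$ reproduces all their outputs.

Several questions remain open. For $E_*\le M$, the bounds (17) and (18) differ by the factor $\ln(eM/E_*)$. For the lossless network there is a gap between $n$ and $n^2$. The constant in (17) is very large, and we have not tried to optimize it. Theorems 1–3 concern one passage through the medium, with $M$ counting all modes in use. They do not cover coherent repeated passages, or nonclassical light combined with gain.
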